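\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{claimproof}{\par\noindent\textit{Proof:} }{\hfill$\lhd$\par\medskip}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.} }
\newcommand{\proofonlyif}{\par\smallskip\textit{Only if:}\quad}
\newcommand{\proofif}{\par\smallskip\textit{If:}\quad}

\title{Verifying Core Stability in Altruistic Hedonic Games\\ Is Hard Even for the Grand Coalition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
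In an altruistic hedonic game, players judge a coalition by their friends' valuations as well as their own. Rothe and Schlotter~\cite{RS} proved that verifying core stability is \conp-complete under minimum- and average-based equal-treatment (EQ) and altruistic-treatment (AL) preferences. Their instances have unboundedly many coalitions and friends per player. We show that all four problems remain \conp-complete for the grand coalition with at most seven friends per player, and for two coalitions with at most three friends per player. With at most two friends per player, they are solvable in polynomial time. For the grand coalition in the minimum-based models, we determine the exact boundary: hardness begins at five friends for EQ and at four for AL. All results also hold for strict core stability. In every hard case, the Exponential Time Hypothesis rules out running time $2^{o(n)}$ for $n$ players.
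\end{abstract}

\section{Introduction}

A hedonic game describes players who split into coalitions and who care only about the coalition they end up in. A proposed partition is \emph{core-stable} if there is no group whose members would all gain by leaving together. It is \emph{strictly core-stable} if no group can leave so that one member gains and none loses. The \emph{verification problem} asks whether a given partition is stable in one of these senses.

We study verification in \emph{altruistic} hedonic games, due to Nguyen \emph{et al.}~\cite{Ngu} and Kerkmann \emph{et al.}~\cite{Ker}. These games start from a network of friends and the friend-oriented valuations of Dimitrov \emph{et al.}~\cite{Dim}. Each player then takes into account the minimum or the average of the valuations of its friends in its coalition. These valuations may merely break ties (\emph{selfish-first}, SF), count as much as the player's own (\emph{equal treatment}, EQ), or take priority (\emph{altruistic treatment}, AL). The minimum-based EQ model also arises from the notion of loyalty of Bullinger and Kober~\cite{BK}.

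Verifying core stability is \conp-complete in the SF models~\cite{Ker}. Analogous results for altruistic coalition formation games, where friends in other coalitions matter too, are due to Kerkmann \emph{et al.}~\cite{KCR} and Hoffjan \emph{et al.}~\cite{HKR}. The work closest to ours is that of Rothe and Schlotter~\cite{RS}, who proved \conp-completeness for the four EQ and AL models and asked whether it extends to strict core stability. They reduce from \textsc{Clique}. The degrees in their networks grow with the size of the clique sought, and their partitions have a coalition for every vertex, edge, and incidence of the input graph.

Without altruism, the effect of the network's structure is better understood. Chen \emph{et al.}~\cite{Chen} showed that both verification problems are \conp-complete for friend-oriented preferences on networks of bounded degree. Peters~\cite{Pet} and Hanaka \emph{et al.}~\cite{HKL} studied hedonic games of bounded treewidth. One case is trivial for symmetric friend-oriented preferences, and also for SF preferences: the \emph{grand coalition} of all players in a connected network is always strictly core-stable, because every smaller group has a member who loses a friend.

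We show that under EQ and AL preferences even this case is intractable, and already at bounded degree. We also determine the smallest degree at which verification is hard for arbitrary partitions.

\begin{theorem}\label{thm:main}
Let $\Delta$ be an upper bound on the number of friends of each player. Verifying core stability and verifying strict core stability both have the following complexity.
\begin{center}\upshape
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{grand coalition} & \multicolumn{2}{c}{arbitrary partitions}\\
model & in $\mathrm P$ & \conp-complete & in $\mathrm P$ & \conp-complete\\
\midrule
min-based EQ & $\Delta\le4$ & $\Delta\ge5$ & $\Delta\le2$ & $\Delta\ge3$\\
min-based AL & $\Delta\le3$ & $\Delta\ge4$ & $\Delta\le2$ & $\Delta\ge3$\\
average-based EQ & $\Delta\le2$ & $\Delta\ge7$ & $\Delta\le2$ & $\Delta\ge3$\\
average-based AL & $\Delta\le3$ & $\Delta\ge6$ & $\Delta\le2$ & $\Delta\ge3$\\
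\bottomrule
\end{tabular}
\end{center}
The last column holds even for partitions into two coalitions. Unless the Exponential Time Hypothesis (ETH) fails, none of the \conp-complete cases is solvable in time $2^{o(n)}$ for $n$ players.
\end{theorem}

Under ETH, trying all $2^n$ coalitions is therefore optimal up to a constant factor in the exponent. The only cases that the table leaves open concern the grand coalition in the average-based models. Theorem~\ref{thm:main} combines Theorems~\ref{thm:min-grand}, \ref{thm:min-two}, \ref{thm:avg}, and~\ref{thm:easy}.

\section{Preliminaries}

An \emph{altruistic hedonic game} (AHG) is given by a simple undirected graph $G$, the \emph{network of friends}, on a set $N$ of $n$ players. The neighbors of player~$i$ are its \emph{friends} and form the set~$F_i$. All other players are its enemies. A \emph{coalition} is a nonempty set $C\subseteq N$. For $i\in C$, we write $d_C(i)=|F_i\cap C|$, and we call $i$ \emph{full in~$C$} if $F_i\subseteq C$. Each friend in~$C$ is worth $n$ to~$i$ and each enemy is worth $-1$, which gives the \emph{valuation}
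\begin{equation}\label{eq:val}
\val_i(C)=(n+1)\,d_C(i)-|C|+1.
\end{equation}

Let $R_i(C)=(F_i\cap C)\cup\{i\}$ in the EQ models and $R_i(C)=F_i\cap C$ in the AL models. Let $\agg_i(C)$ be the minimum (in a \emph{min-based} game) or the average (in an \emph{average-based} game) of $\val_j(C)$ over $j\in R_i(C)$, and let it be zero if $R_i(C)=\emptyset$. As in~\cite{Ker,RS}, the \emph{utility} of $i$ from~$C$ is
\[
\agg_i(C)\ \text{ under EQ preferences},\qquad
\val_i(C)+w\cdot\agg_i(C)\ \text{ under AL preferences},
\]
where $w\ge n^4$. We compare coalitions by $i$'s utility using the symbols $\succeq_i$ and~$\succ_i$.

A \emph{coalition structure} $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the coalition that contains~$i$. A coalition $C$ \emph{blocks}~$\Gamma$ if $C\succ_i\Gamma(i)$ for all $i\in C$. It \emph{weakly blocks}~$\Gamma$ if $C\succeq_i\Gamma(i)$ for all $i\in C$ and $C\succ_i\Gamma(i)$ for some $i\in C$. In particular, no member of $\Gamma$ weakly blocks~$\Gamma$. We call $\Gamma$ \emph{core-stable} if no coalition blocks it, and \emph{strictly core-stable} if no coalition weakly blocks it.

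\begin{center}
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{\textsc{(Strict-)Core-Verification}}\\
\midrule
\textbf{Given:} & A network of friends $G$ and a coalition structure $\Gamma$.\\
\textbf{Question:} & Is $\Gamma$ (strictly) core-stable in the AHG defined by $G$?\\
\bottomrule
\end{tabular}
\end{center}
Both problems are in \conp\ in all four models, since utilities can be computed in polynomial time.

\begin{example}
Let $G$ be the path $a,b,c,d,e$ and let $\Gamma=\{N\}$. The five valuations of $N$ are $2,8,8,8,2$. Under min-based EQ preferences, $\{a,b\}$ blocks~$\Gamma$, as both utilities rise from $2$ to~$5$. Under min-based AL preferences, $\{a,b,c\}$ blocks~$\Gamma$. Its members value it at $4,10,4$, so their values $\agg_i$ rise from $8,2,8$ to $10,4,10$.
\end{example}

For $\ell\ge3$, the \emph{$\ell$-prism} consists of two cycles $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ together with the edges $a_tb_t$, called \emph{rungs}. Indices along cycles are read cyclically.

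We reduce from two NP-complete problems. The first is \textsc{3-Sat}, which under ETH cannot be solved in time $2^{o(s)}$, where $s$ is the number of variables plus clauses~\cite{IPZ}. The second is \textsc{Vertex Cover} on graphs of maximum degree three~\cite{GJS}, which under ETH cannot be solved in time $2^{o(\nu)}$ on $\nu$ vertices~\cite{IPZ,JS}. We may assume that the input graph is cubic. Indeed, a vertex of smaller degree can be joined to the subdividing vertex of a new copy of $K_4$ with one subdivided edge, and each such step raises the size of a minimum vertex cover by exactly three.

\section{Core and Strict Core Stability in AHGs of Bounded Degree}

Each of our reductions constructs a coalition structure that is blocked if the source instance is positive, and that is weakly blocked only if the source instance is positive. It thus applies to both verification problems. The number of players is always linear in the size of the source instance, so each reduction also gives the lower bound under ETH.

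Two ideas come from earlier work. One is to use the size of a coalition in~$\Gamma$ as a budget for the deviators~\cite{Chen,RS}. The other is to use nearly regular gadgets through which membership in a blocking coalition propagates, as in the circulant gadgets of Rothe and Schlotter~\cite{RS}. In their proofs, each gadget is a coalition of~$\Gamma$ by itself. We place many gadgets in one coalition, so we need ways to separate them that the players at the cut will accept.

We begin by expressing preferences through degrees. The \emph{score} $s_i(C)$ of $i\in C$ is the minimum or the average, according to the model, of $d_C(j)$ over $j\in R_i(C)$. It is zero if $R_i(C)=\emptyset$. Given~$\Gamma$, the \emph{demand} of $i$ is $m_i=s_i(\Gamma(i))$, and its \emph{gain} from $C$ is
\[
g_i(C)=(n+1)\bigl(s_i(C)-m_i\bigr)+|\Gamma(i)|-|C|.
\]

\begin{observation}\label{obs:gain}
Let $i\in C$ have a friend in $\Gamma(i)$. If $g_i(C)>0$, then $C\succ_i\Gamma(i)$. If $g_i(C)<0$, then $\Gamma(i)\succ_i C$.
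\end{observation}

\begin{proof}
A valuation is positive exactly when the player has a friend in the coalition. So $i$ has positive utility from $\Gamma(i)$, and $m_i\ge1$. If $i$ has no friend in~$C$, then its utility from $C$ is at most zero and $g_i(C)<0$, in agreement with the statement.

Otherwise, \eqref{eq:val} gives $g_i(C)=\agg_i(C)-\agg_i(\Gamma(i))$, which settles the EQ models. In the AL models, a nonzero gain is a fraction with denominator at most $n^2$, so $w\,|g_i(C)|\ge n^2$. Two valuations differ by at most $n^2-1$, so the sign of the gain decides.
\end{proof}

\subsection{Min-Based EQ and AL AHGs}

Call a coalition $C$ \emph{viable} if $s_i(C)\ge m_i$ for all $i\in C$.

\begin{observation}\label{obs:viable}
Consider a min-based EQ or AL AHG and a coalition structure $\Gamma$ in which every player $i$ has a friend in $\Gamma(i)$.
\begin{itemize}
\item[(a)] Every weakly blocking coalition is viable. Every viable coalition that is smaller than all members of $\Gamma$ blocks~$\Gamma$.
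\item[(b)] A coalition $C$ is viable if and only if each $j\in C$ has a friend in $C$ and satisfies $d_C(j)\ge m_i$ for all $i\in R_j(C)$.
\item[(c)] Suppose that all demands are at least two, $C$ is viable, and $j\in C$. Then $d_C(j)\ge2$. If at most one friend of $j$ has demand below~$t$, then $d_C(j)\ge t$.
\end{itemize}
\end{observation}

\begin{proof}
Scores are integers, so $s_i(C)<m_i$ implies $g_i(C)<0$. Now (a) follows from Observation~\ref{obs:gain}. Part (b) holds because demands are positive and $j\in R_i(C)$ is equivalent to $i\in R_j(C)$. For (c), apply (b) to any friend of $j$ in $C$ to get $d_C(j)\ge2$. Under the additional assumption, some friend of $j$ in~$C$ then has demand at least~$t$, and (b) applies again.
\end{proof}

By (a), the structure $\{N\}$ is core-stable if and only if it is strictly core-stable, and both hold if and only if $N$ is the only viable coalition. No size budget is available here. Instead, our first reduction uses the fact that a player may have to bring along further friends to satisfy a demanding one.

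\begin{theorem}\label{thm:min-grand}
Verifying core stability or strict core stability of $\Gamma=\{N\}$ is \conp-complete in min-based EQ AHGs of maximum degree five and in min-based AL AHGs of maximum degree four. Under ETH, these problems cannot be solved in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
We first translate a \textsc{3-Sat} formula $\varphi$ into constraints for which a nonconstant solution is sought. Problems of this kind were studied by Creignou and H\'ebrard~\cite{CH}.

A \emph{rule} over a set $U$ is a tuple $(a,b,c;x)$ of elements of~$U$, not necessarily distinct. A set $S\subseteq U$ \emph{obeys} the rule if the number of entries among $a,b,c$ that lie in~$S$, counted with multiplicity, is zero or three, or if this number is two and $x\notin S$. For example, $(a,a,b;b)$ says precisely that $b\in S$ implies $a\in S$. A \emph{solution} of a list of rules is a set $S$ with $\emptyset\ne S\ne U$ that obeys all of them.

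Let $U$ consist of the two literals of each variable, the clauses of~$\varphi$, and two elements $\top$ and~$\bot$. We take the rules
\[
\begin{array}{ll}
(\top,\top,u;u)\text{ and }(u,u,\bot;\bot) & \text{for each }u\in U,\\
(x,x,\bot;\bar x) & \text{for each variable }x,\\
(\top,\ell_1,c;\bot)\text{ and }(c,\ell_2,\ell_3;\bot) & \text{for each clause }c=\ell_1\vee\ell_2\vee\ell_3.
\end{array}
\]
By the first line, a solution contains $\top$ and omits~$\bot$. By the other lines, it then contains no two complementary literals, and it contains a literal of each clause. So $\varphi$ is satisfiable. Conversely, a satisfying assignment yields the solution consisting of $\top$, the true literals, and the clauses whose second or third literal is true. We list each rule twice, which does not change the solutions.

\step{Construction}
Suppose that $u\in U$ occurs $2p$ times in the first three positions of the listed rules and $q$ times in the last position. Its \emph{ring gadget} $B_u$ starts from a cyclic sequence of pairs $L_1,\dots,L_{6(p+q)}$, each consisting of an \emph{upper} and a \emph{lower} player. The friends of a player in $L_t$ are the four players in $L_{t-1}\cup L_{t+1}$. Among the indices $t$ divisible by six, we apply the first of the following modifications at $p$ indices and the second at the other~$q$.
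\begin{enumerate}
\item Delete the edge between the upper players of $L_t$ and $L_{t+1}$. To each of them, attach a path with two new players. The free ends of these two paths are \emph{plugs}.
\item In the EQ model, declare the upper player of $L_t$ a \emph{socket}. In the AL model, replace this player by two players $y$ and~$y'$, where $y$ is friends with both players of $L_{t-1}$ and $y'$ with both players of $L_{t+1}$. Then add two new common friends of $y$ and~$y'$, and declare one of them a \emph{socket}.
\end{enumerate}
For each listed rule $(a,b,c;x)$, add a \emph{rule player} whose four friends are a plug of $B_a$, a plug of $B_b$, a plug of $B_c$, and a socket of~$B_x$. Every plug and every socket is used exactly once. The number of players is linear in the size of~$\varphi$.

Sockets have degree five in the EQ model and three in the AL model. The new players on the paths have degree two, as does the non-socket common friend of each pair $y,y'$. All remaining players have degree four.

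Consequently, the following players have demand two, and we call them \emph{modest}: the new players on the paths, the upper players to which the paths are attached, the players $y$ and~$y'$, and the rule players. Everyone else has demand four. Within a gadget, a player of degree four has at most one modest friend, because the modifications are six indices apart and the ends of a deleted edge have no common friend.

\step{Proof of correctness}
By Observation~\ref{obs:viable}(a), it suffices to show that a viable coalition $C\ne N$ exists if and only if the rules have a solution.

\proofonlyif
Let $C\ne N$ be viable.

\begin{claim}\label{clm:ring}
Each ring gadget is contained in $C$ or disjoint from it, and every plug in $C$ is full.
\end{claim}

\begin{claimproof}
A gadget player other than a socket either has degree two, or has degree four and at most one modest friend. If it belongs to~$C$, it is thus full by Observation~\ref{obs:viable}(c). A gadget stays connected when its sockets are removed: the lower players form a cycle, to which all other remaining players are connected. Also, each socket has a non-socket friend in its gadget. So if $C$ contains one non-socket player of a gadget, it contains the entire gadget. Finally, a socket in $C$ has at least two friends in~$C$, and one of them is a non-socket player of its gadget.
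\end{claimproof}

Let $S=\{u\in U\mid B_u\subseteq C\}$. A rule player in $C$ has a friend in~$C$, so $S\ne\emptyset$. If $S=U$, all plugs would be full and $C$ would equal~$N$, so $S\ne U$.

Consider a rule with at least one of its first three entries in~$S$. Its rule player is in~$C$ by Claim~\ref{clm:ring}. If the adjacent socket is in~$C$, its demand of four forces all three plugs into~$C$. Otherwise, at least two of the plugs are in~$C$, as the rule player needs two friends. In both cases $S$ obeys the rule, so $S$ is a solution.

\proofif
Given a solution $S$, let $C$ consist of the gadgets $B_u$ with $u\in S$ and all rule players adjacent to their plugs. Then $\emptyset\ne C\ne N$. We check the condition of Observation~\ref{obs:viable}(b) for each $j\in C$. If $j$ is full, it holds by the definition of the demands. Otherwise, $j$ is a socket or a rule player.

A socket that is not full lacks only its rule player. In the EQ model it retains four friends, and no demand exceeds four. In the AL model it retains the two friends $y$ and~$y'$, which are modest.

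If a rule player in $C$ is not full, then its socket is outside~$C$ and at least two of its plugs are in~$C$, because $S$ obeys the rule. These plugs and the rule player itself are modest. Hence $C$ is viable.
\end{proof}

A second coalition provides a size budget, which lets us lower the degree to three. Here one construction serves both models.

\begin{theorem}\label{thm:min-two}
Verifying core stability or strict core stability is \conp-complete in min-based EQ or AL AHGs of maximum degree three, even if $|\Gamma|=2$. Under ETH, these problems cannot be solved in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
Let $(H,k)$ be an instance of \textsc{Vertex Cover}, where $H=(V,E)$ is cubic with $\nu$ vertices and $\mu=3\nu/2$ edges, and $0\le k\le\nu$.

\step{Construction}
A \emph{prism gadget} with $p$ plugs and $q$ sockets is obtained from the $(3h+3)$-prism, where $h=p+q$, as follows. Among the rungs $3,6,\dots,3h$, subdivide $p$ rungs once and call each new player a \emph{plug}. Subdivide the other $q$ twice, and call one of the two new players on each of them a \emph{socket}. By subdividing rung $3h+3$ as often as needed, we can give the gadget any size of at least $8h+6$.

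A \emph{switch} $(A,A';B)$ between three gadgets is a new player who is friends with a plug of~$A$, a plug of~$A'$, and a socket of~$B$. We use gadgets $T$, $Z$, and $Z'$, as well as gadgets $X_v$ and $Y_v$ for each $v\in V$. After orienting the edges of $H$ arbitrarily, we add the switches
\[
\begin{array}{ll}
(T,X_u;Y_v) & \text{for each edge, oriented from $u$ to $v$},\\
(X_v,Z;Y_v),\ (Y_v,Z';X_v),\ (Y_v,Z';T) & \text{for each }v\in V.
\end{array}
\]
Each gadget has exactly the plugs and sockets that these switches require, and each of them is used once. The maximum degree is three.

Let $\Gamma=\{P,Q\}$, where $P$ contains $T$, $Z$, and all $X_v$, and $Q$ contains $Z'$ and all~$Y_v$. Each switch belongs to the coalition containing its two plugs, so its socket lies in the other coalition. We choose the sizes
\[
|X_v|=|Y_v|=54,\qquad |T|=|Z|=200\nu,\qquad |Z'|=144\nu+\mu+111k+1.
\]
This is possible because $h\le6$ for $X_v$ and $Y_v$, and $h\le5\nu/2$ for the other gadgets. There are $O(\nu)$ players, and
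\begin{equation}\label{eq:sizes}
|Q|=200\nu+\mu+111k+1\le314\nu<\min\{|T|+|Z|,\ |T|+|Z'|\}\le|P|.
\end{equation}

The original prism vertices and the plugs have three friends in their own coalition, and all other players have two. So all demands are two or three. Plugs and sockets have demand two. Both ends of a rung have demand three if the rung is undivided or carries a plug.

For $W\subseteq V$, let $C_W$ consist of $T$, the gadgets $X_v$ and $Y_v$ for $v\in W$, and all switches adjacent to a plug of one of these gadgets. Then
\begin{equation}\label{eq:CW}
|C_W|=200\nu+\mu+111|W|.
\end{equation}

\step{Proof of correctness}
We show that $\Gamma$ is weakly blocked only if $H$ has a vertex cover of size at most~$k$, and that $\Gamma$ is blocked if such a cover exists.

\proofonlyif
Let $C$ weakly block $\Gamma$. Then $C$ is viable and $C\notin\{P,Q\}$.

\begin{claim}\label{clm:prism}
Each gadget is contained in $C$ or disjoint from it. A switch $(A,A';B)$ is in $C$ if and only if $C$ contains $A$ or~$A'$. If $C$ contains exactly one of $A$ and $A'$, then it contains~$B$.
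\end{claim}

\begin{claimproof}
Only every third rung is subdivided, so each original prism vertex has at least two friends of demand three. The same holds for each plug. All other gadget players, apart from the sockets, have degree two. By Observation~\ref{obs:viable}(c), every non-socket gadget player in $C$ is therefore full. A gadget without its sockets is connected, so the first statement follows as in Claim~\ref{clm:ring}. The other statements hold because plugs in $C$ are full and a switch in $C$ has at least two friends in~$C$.
\end{claimproof}

In particular, $C$ contains some gadget. If it contained no gadget of~$Q$, the switches in~$P$ would force all gadgets of $P$ into~$C$, giving $C=P$. So $C$ contains a gadget of~$Q$, and with it a player of $Q$ whose demand is three. This player's score is at most three and its gain is nonnegative, so $|C|\le|Q|$.

If $T$ were not contained in~$C$, the switches $(Y_v,Z';T)$ would force all gadgets of $Q$ into~$C$. We would get $Q\subseteq C$ and hence $C=Q$. Thus $T\subseteq C$, and by~\eqref{eq:sizes}, $C$ contains neither $Z$ nor~$Z'$.

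The switches $(X_v,Z;Y_v)$ and $(Y_v,Z';X_v)$ now show that $X_v\subseteq C$ if and only if $Y_v\subseteq C$. Hence $C=C_W$ for some $W\subseteq V$. The switches $(T,X_u;Y_v)$ show that $W$ is a vertex cover. Finally, $|C|\le|Q|$ gives $|W|\le k$ by \eqref{eq:sizes} and~\eqref{eq:CW}.

\proofif
Let $W$ be a vertex cover with $|W|\le k$. Then $|C_W|<|Q|<|P|$, so it suffices to show that $C_W$ is viable. Each gadget player in $C_W$ retains all the friends it has in its coalition in~$\Gamma$. Each switch in $C_W$ has at least two friends in~$C_W$, since $W$ covers all edges. Thus all demands of two are met.

A gadget player of demand three is neither a plug nor a socket. Its score therefore refers to the same gadget players as before, and these still have three friends each. A switch has demand three only in the AL model. Its friends in $C_W$ are plugs or sockets that are full, so its score is three.
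\end{proof}

\subsection{Average-Based EQ and AL AHGs}

Average scores can change by fractions, and a player accepts a slightly lower score if the coalition shrinks by a sufficiently large share of all players. This gives a size budget even when $\Gamma=\{N\}$. To use it, we isolate a problem on cubic graphs.

Let $J$ be a connected cubic graph. For $S\subseteq V(J)$ and $v\in S$, let $f(v)$ be the number of neighbors of $v$ outside~$S$. Call $S$ \emph{smooth} if, for every $v\in S$, the sum of $f$ over $v$ and its neighbors in $S$ is at most one. Viewing $J$ as a network of friends, define the \emph{loss} of $v$ as $\lambda_v(S)=3-s_v(S)$. If $v$ has a neighbor in~$S$, its loss is the average of $f$ over $R_v(S)$. Otherwise its loss is three.

\begin{observation}\label{obs:loss}
Let $\emptyset\ne S\ne V(J)$. In both average-based models, if all losses in $S$ are below $1/2$, then $S$ is smooth. If $S$ is smooth, then the largest loss in $S$ is exactly $1/3$.
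\end{observation}

\begin{proof}
Suppose that all losses are below $1/2$. Then every $v\in S$ has a neighbor in~$S$, and the sum of $f$ over $R_v(S)$ is at most one, since $|R_v(S)|\le4$. For EQ, this is smoothness. For AL, applying this bound to a neighbor of $v$ gives $f(v)\le1$. If $f(v)=1$, then $|R_v(S)|=2$, so $f$ vanishes on $R_v(S)$. Again, $S$ is smooth.

Now let $S$ be smooth. Then $f\le1$ on~$S$, and as $J$ is connected, some $u\in S$ has $f(u)=1$. For EQ, each loss is an average of at least three numbers with sum at most one, and $u$ has loss $1/3$. For AL, a vertex with $f=1$ has loss zero, and a vertex with $f=0$ has loss at most $1/3$. Equality holds for the neighbors of $u$ in~$S$.
\end{proof}

\begin{proposition}\label{prop:smooth}
Given a cubic graph $H$ on $\nu$ vertices and an integer $0\le k\le\nu$, one can construct in polynomial time a connected cubic graph $J$ on $r=O(\nu)$ vertices such that the following hold.
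\begin{itemize}
\item[(a)] If $J$ has a nonempty smooth set $S$ with $3|S|\le r-1$, then $H$ has a vertex cover of size at most~$k$.
\item[(b)] If $H$ has such a cover, then $J$ has a nonempty smooth set $S$ with $3|S|<r-1$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $e_1,\dots,e_\mu$ be the edges of $H$, so $3\nu=2\mu$. Put $K=12\mu+3k$, let $r$ be the even number in $\{3K+2,3K+3\}$, and let $\ell=r/2-8\mu$. Note that $\ell>10\mu$.

\step{Construction}
Take a triangle for each vertex of~$H$, a $4$-cycle for each edge of~$H$, and further $4$-cycles $D_1,\dots,D_{2\mu}$. We call all these cycles \emph{cells}. Add the \emph{ballast}, an $\ell$-prism whose rungs $3,6,\dots,6\mu$ are subdivided once. Then add one edge between
\begin{itemize}
\item the cell of $e_t$ and the triangle of each endpoint of $e_t$, for $1\le t\le\mu$;
\item the cell of $e_t$ and each of $D_{2t-1}$ and $D_{2t}$, for $1\le t\le\mu$;
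\item $D_t$ and $D_{t+1}$, cyclically, for $1\le t\le2\mu$;
\item $D_t$ and the vertex subdividing rung $3t$, for $1\le t\le2\mu$.
\end{itemize}
Distribute these edges so that each vertex of a cell receives exactly one. The resulting graph $J$ is connected and cubic, and it has $3\nu+12\mu+2\ell+2\mu=r$ vertices.

\step{Proof of correctness}
For (a), let $S$ be nonempty and smooth with $3|S|\le r-1$. Then $|S|\le K$. We use two consequences of smoothness:
\begin{itemize}
\item[(i)] A cycle of length at most four is contained in $S$ or disjoint from it.
\item[(ii)] A path with at most four edges and with both ends outside $S$ is disjoint from~$S$.
\end{itemize}
Indeed, in a counterexample to either statement, a maximal run of consecutive vertices in $S$ has at most three vertices. One of them is adjacent to all others in the run, and two distinct edges lead from the run out of~$S$. This contradicts smoothness.

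The undivided rungs of the ballast have $2\ell-4\mu=r-20\mu>K$ vertices, so one of these is outside~$S$. Every undivided rung forms a $4$-cycle with a neighboring undivided rung. By~(i), we have $a_t,b_t\notin S$ for some~$t$. The path from $a_t$ to $b_t$ along rung $t+1$ has at most four edges, so it avoids $S$ by~(ii). Going around the prism, we find that $S$ avoids the entire ballast.

By (i), $S$ is therefore a union of cells. Any two vertices of a cell lie in the closed neighborhood of a common vertex of that cell. Hence at most one edge leads from any cell in $S$ to a vertex outside~$S$. It follows that a triangle in $S$ forces some edge cell into~$S$, and an edge cell in $S$ forces some $D_t$ into~$S$. A cell $D_t$ in $S$ already has an edge to the ballast, so it forces both $D_{t+1}$ and its adjacent edge cell into~$S$.

As $S\ne\emptyset$, it contains all $D_t$ and all edge cells. Each edge cell also forces the triangle of at least one endpoint into~$S$. So the triangles in $S$ correspond to a vertex cover~$W$, and $12\mu+3|W|=|S|\le K$ gives $|W|\le k$.

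For (b), let $W$ be a vertex cover with $|W|\le k$. Let $S$ consist of all $D_t$, all edge cells, and the triangles of the vertices in~$W$. Then $3|S|\le3K<r-1$. At most one edge leads from each of these cells to a vertex outside~$S$. Moreover, if $f(u)=1$, then both neighbors of $u$ in $S$ belong to the cell of~$u$. So for each $v\in S$, only vertices of its own cell contribute to the sum that defines smoothness, and this sum is at most one.
\end{proof}

We obtain our games by doubling $J$ in two different ways.

\begin{theorem}\label{thm:avg}
Verifying core stability or strict core stability is \conp-complete
\begin{itemize}
\item[(a)] for $|\Gamma|=2$, in average-based EQ or AL AHGs on cubic networks;
\item[(b)] for $\Gamma=\{N\}$, in average-based EQ AHGs on $7$-regular networks and in average-based AL AHGs on $6$-regular networks.
\end{itemize}
Under ETH, these problems cannot be solved in time $2^{o(n)}$.
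\end{theorem}

\begin{proof}
Let $(H,k)$ be a cubic instance of \textsc{Vertex Cover}, and take $J$ and $r$ from Proposition~\ref{prop:smooth}.

\step{Construction}
For (a), the network consists of two disjoint copies of~$J$, which are also the two coalitions of~$\Gamma$. All demands equal three.

For (b), let $N=V(J)\times\{1,2\}$ and $\Gamma=\{N\}$. We call $(v,1)$ and $(v,2)$ \emph{twins}. For each edge $uv$ of~$J$, both copies of $u$ are friends with both copies of~$v$. In the EQ model, twins are also friends with each other. The network is $\delta$-regular, with $\delta=7$ for EQ and $\delta=6$ for AL, and all demands equal~$\delta$.

In both constructions, $n=2r$.

\step{Proof of correctness}
For $v\in S\subseteq V(J)$, define
\[
\gamma_v(S)=r-|S|-(2r+1)\lambda_v(S).
\]
In (a), this is the gain of $v$ from the coalition $S$ taken in one copy of~$J$. In (b), each copy of $v$ has $2d_S(v)+\delta-6$ friends in $S\times\{1,2\}$, and its score is an average over both copies of each vertex in $R_v(S)$. Its score is thus $2s_v(S)+\delta-6$, and its gain is $2\gamma_v(S)$. By Observation~\ref{obs:loss}, every smooth set $S$ with $\emptyset\ne S\ne V(J)$ satisfies
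\begin{equation}\label{eq:gamma}
\min_{v\in S}\gamma_v(S)=\frac{r-1-3|S|}{3}.
\end{equation}

\proofonlyif
Let $C$ weakly block $\Gamma$, so that all its members have nonnegative gain.

\begin{claim}
There is a set $S$ with $\emptyset\ne S\ne V(J)$ such that $\gamma_v(S)\ge0$ for all $v\in S$.
\end{claim}

\begin{claimproof}
In (a), let $S$ be a nonempty intersection of $C$ with a copy of~$J$. Each $v\in S$ has the same score in $S$ as in~$C$, so $\gamma_v(S)\ge g_v(C)\ge0$. If $S$ were the entire copy, then $g_v(C)\ge0$ would give $|C|\le r$. Then $C\in\Gamma$, which is impossible.

In (b), suppose that $C$ contains a player $i$ but not its twin. Every player in $R_i(C)$ is a friend of that twin, including $i$ itself in the EQ model. Hence $s_i(C)\le\delta-1$ and $g_i(C)<0$, a contradiction. So $C=S\times\{1,2\}$ for some nonempty~$S$, and $S\ne V(J)$ because $C\ne N$. The gains are $2\gamma_v(S)$, which proves the claim.
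\end{claimproof}

For this set $S$, all losses are at most $r/(2r+1)<1/2$. By Observation~\ref{obs:loss}, $S$ is smooth, and \eqref{eq:gamma} gives $3|S|\le r-1$. By Proposition~\ref{prop:smooth}(a), $H$ has a vertex cover of size at most~$k$.

\proofif
If $H$ has such a cover, take $S$ from Proposition~\ref{prop:smooth}(b). By \eqref{eq:gamma}, all values $\gamma_v(S)$ are positive. So a copy of $S$ blocks $\Gamma$ in~(a), and $S\times\{1,2\}$ blocks $\Gamma$ in~(b).
\end{proof}

\subsection{Polynomial-Time Cases}

Our first algorithm is standard dynamic programming, in the spirit of the result of Peters~\cite{Pet} for graphical hedonic games. Since utilities in an AHG also depend on distant enemies, we fix the size of the deviating coalition in advance.

\begin{proposition}\label{prop:tw}
In all four models, both verification problems are in $\mathrm P$ for networks whose maximum degree and treewidth are bounded by constants.
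\end{proposition}

\begin{proof}
For each $\sigma\le n$, we search for a (weakly) blocking coalition $C$ of size~$\sigma$. Let $B(i)$ be the set of players at distance at most two from~$i$. By \eqref{eq:val}, the utility of $i\in C$ is determined by $\sigma$ and $C\cap B(i)$.

Compute a tree decomposition of bounded width in polynomial time~\cite{Bod}, and replace each bag $X$ by $\bigcup_{i\in X}B(i)$. Since every $B(i)$ induces a connected subgraph of bounded size, this is again a tree decomposition of bounded width. Each $B(i)$ now lies within a bag, where we can test the condition on~$i$.

Process the decomposition from the leaves upward. A state records the intersection of $C$ with the current bag, the number of players chosen so far, and whether a chosen player has been found to improve strictly. Discard choices in which a chosen player fails its test. There are $O(n)$ states per bag, and the tables are combined in polynomial time. At the root, accept if some state has $\sigma$ chosen players and a strict improvement.
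\end{proof}

\begin{theorem}\label{thm:easy}
Verifying core stability or strict core stability is in $\mathrm P$
\begin{itemize}
\item[(a)] in all four models, for arbitrary $\Gamma$ and maximum degree at most two;
\item[(b)] in min-based EQ AHGs, for $\Gamma=\{N\}$ and maximum degree at most four;
\item[(c)] in min-based AL AHGs, for $\Gamma=\{N\}$ and maximum degree at most three;
\item[(d)] in average-based AL AHGs, for $\Gamma=\{N\}$ and maximum degree at most three.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:tw}, as such networks have treewidth at most two. For the other parts, we may assume that $n>4$. We may also assume that every player has a friend, since an isolated player blocks $\{N\}$ alone.

In (b) and (c), we must decide whether a viable coalition $C\ne N$ exists. We use the familiar method of repeated deletion (compare~\cite[Lemma~1]{Chen}). Suppose that each player $j$ has a polynomial-time testable condition on coalitions containing~$j$, and that this condition is \emph{monotone}, meaning that it stays true when the coalition grows. For $x\in N$, start with $N\setminus\{x\}$ and keep deleting players whose condition fails. If some subset of $N\setminus\{x\}$ satisfies the conditions of all its members, then none of these members is ever deleted. Trying all $x$ thus decides whether some coalition $C\ne N$ satisfies the conditions of all its members.

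\smallskip
(b) A player of degree one and its friend both have demand one, so they form a viable coalition. If there is no such player, all demands lie in $\{2,3,4\}$. We then give $j\in C$ the following two-part condition:
\begin{itemize}
\item $d_C(j)\ge\min\{3,m_i\}$ for all $i\in R_j(C)$;
\item if $m_j=4$, then $C$ contains all players at distance at most two from~$j$.
\end{itemize}
As degrees are at most four, a demand of four is met exactly when the second part holds. Together with Observation~\ref{obs:viable}(b), this shows that $C$ is viable if and only if it satisfies the conditions of all its members. The second part is clearly monotone. The first part implies $d_C(j)\ge2$. When $C$ grows, either $R_j(C)$ is unchanged or $j$ has at least three friends, so the first part is monotone too.

\smallskip
(c) First test all coalitions of size at most four, and suppose that none is viable. We show that every member $j$ of a viable coalition $C$ then satisfies $d_C(j)\ge\min\{2,|F_j|\}$.

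Otherwise, some $j\in C$ with $|F_j|\ge2$ has a single friend $a$ in~$C$. Then $m_a=1$, so $a$ has a friend of degree one, which differs from~$j$. Besides these two, $a$ has at most one friend. Hence no two players in $F_a\cap C$ are friends. In the coalition $D=\{a\}\cup(F_a\cap C)$, player $a$ has score $1=m_a$, and every other member $i$ has score $d_C(a)\ge m_i$. So $D$ is viable and $|D|\le4$, a contradiction.

Viability is thus characterized by the following condition on each $j\in C$: we have $d_C(j)\ge\min\{2,|F_j|\}$, and $d_C(j)\ge m_i$ for all $i\in F_j\cap C$. A player who satisfies this condition and gains a friend then has three friends. So the condition is monotone.

\smallskip
(d) Compute a shortest cycle. If there is no cycle of length at most $n/7$, the network does not contain seven vertex-disjoint cycles. By the theorem of Erd\H{o}s and P\'osa~\cite{EP}, every such graph becomes a forest after deleting a number of vertices bounded by an absolute constant. Its treewidth is then bounded, and Proposition~\ref{prop:tw} applies.

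Otherwise, let $K$ be the vertex set of a cycle of length at most $n/7$, so $n\ge21$. Let $C$ consist of $K$ and all friends of its members. Then $|C|\le2n/7$. We show that no score drops by more than $2/3$ from $N$ to~$C$.

A player in $K$ retains all its friends. Its two neighbors on the cycle are full, and a third friend, if present, loses at most two friends. So its score drops by at most $2/3$. A player $i\in C\setminus K$ has a friend in~$K$, who has three friends in~$C$. Every other friend of $i$ in $C$ has at least two friends there, namely $i$ and a player in~$K$. So $s_i(C)\ge7/3$, whereas $m_i\le3$.

Hence all gains are at least $5n/7-2(n+1)/3=(n-14)/21>0$, and $C$ blocks~$\{N\}$.
\end{proof}

\section{Conclusions and Open Questions}

We have strengthened the four hardness results of Rothe and Schlotter~\cite{RS}. They hold for the grand coalition on networks of bounded degree, and for two coalitions on networks of maximum degree three. They extend to strict core stability, and they come with lower bounds under ETH that match exhaustive search up to a constant factor in the exponent. For min-based EQ and AL AHGs, Theorem~\ref{thm:main} classifies both verification problems for every upper bound on the degree and on the number of coalitions. For average-based EQ and AL AHGs, it does so whenever at least two coalitions are allowed.

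What remains is the grand coalition in the average-based models, for maximum degrees three to six under EQ preferences and for maximum degrees four and five under AL preferences. Our reductions also do not preserve planarity, so it would be interesting to know whether the grand coalition is hard to verify on planar networks. Finally, one may ask for the corresponding degree thresholds in altruistic coalition formation games~\cite{KCR,HKR}, where deviating players still care about the friends they leave behind.

\end{document}
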